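# Exact Schedulability and Optimal Scheduling without Mode-Switches for Uniprocessor Mixed-Criticality Systems with One Execution Budget per Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every job has its own execution time estimates, mixed-criticality (MC) schedulability is strongly NP-hard even for two levels. Gu and Easwaran pooled these estimates into one budget, and asked whether charging it with the sum of executions could further postpone the mode-switch. We show that such pooling makes the problem exactly solvable on a preemptive uniprocessor. In our model, level $k$ must meet its deadlines whenever all more critical jobs together execute for at most $B_k$, where the budgets $B_k$ are positive and nondecreasing in $k$. For any number of levels, and for finite job sets, periodic tasks and arbitrary-deadline sporadic tasks, we give a necessary and sufficient condition for a correct online scheduler to exist. For finite job sets it is decidable in polynomial time. Whenever it holds, a scheduler that never switches mode is correct.

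For two levels, one budget-independent scheduler minimizes worst-case low-criticality lateness for all budgets at once, among the schedulers that always meet high-criticality deadlines. This extends to budgets that grow with the window length, provided the high-criticality workload is specified only by its demand bound. For explicitly given jobs, such budgets make the problem NP-hard again.

## I. Introduction

Safety-critical platforms often run functions of different importance on one processor. In Vestal's model [1], a high-criticality (HC) job has an optimistic estimate as well as a worst-case execution time (WCET). HC deadlines must always be met. Low-criticality (LC) deadlines must be met if no job exceeds its optimistic estimate. Most schedulers watch for an overrun and then switch to a mode in which LC work is dropped or degraded. Following [2], we call this the **static model**.

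Without criticalities, uniprocessor scheduling has an optimal online scheduler, EDF [3], and an exact demand bound test [4]. The static model has no comparably simple theory. Its schedulability problem is strongly NP-hard for two levels, both for finite job sets [5] and for implicit-deadline tasks [6].

**Motivation.** Gu and Easwaran [2] replace the optimistic estimates by one budget shared among the HC tasks. Their runtime strategy, MEBA, charges each task its largest observed execution time divided by its period. They give a sufficient test for two levels and implicit deadlines, and show that MEBA switches mode no earlier than any fixed split of the budget. They close by asking whether the *sum* of executions would allow a later switch.

Behind this lies a more basic question: how large a shared budget can any scheduler honor, and which scheduler does so? We answer it for budgets on the sum of executions.

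Pooling removes the source of the hardness. In the static model a scheduler must choose which jobs to run up to their estimates in order to learn that they finish early, and this is a packing problem. A pooled budget can be spent entirely on whichever jobs the scheduler tries, so the choice gains it nothing.

**Contributions.** All results concern a preemptive uniprocessor.

**1) Runtime strategy APL (Section III):** We give a scheduler that never reorders pending jobs, never measures execution times and has no modes.

**2) Exact test for any number of levels (Section IV):** For positive, nondecreasing budgets, one demand condition is necessary for every online scheduler and sufficient for APL. It covers finite job sets, periodic tasks and arbitrary-deadline sporadic tasks. For $n$ jobs and $K$ levels it takes $O(Kn^2)$ operations.

**3) One scheduler for all budgets (Section V):** For two levels, we determine the smallest LC lateness that can be guaranteed while all HC deadlines are met. One scheduler attains it for every positive budget. It is also optimal for window-dependent budgets if the HC workload is specified only by its demand bound.

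**4) Consequences and limits (Section VI):** The service trade-off of [2] can be achieved without a mode-switch. For explicitly given jobs, window-dependent budgets make schedulability NP-hard.

We do not claim an exact test for the static model, or for MEBA's period-weighted budget on a given task set.

## II. Related Work

The closest studies fall into two groups.

**1)** The first group uses mode-switches. It includes EDF-VD [7], [8], demand-based tuning of virtual deadlines [9], [10], shared or reclaimed budgets [2], [11], [12], and gradual degradation [13]. These studies give sufficient tests for particular schedulers. Picard et al. [14] obtain an exact test for a given scheduler by state-space exploration. Our test decides, in the pooled model, whether *any* scheduler is correct.

**2)** The second group uses job priorities. OCBP [15], [5] assigns them by Audsley's lowest-priority-first method [16], and its analysis does not rely on dropping LC jobs. Li and Baruah [17] extend it to sporadic tasks by recomputing priorities at runtime. PLRS [18] and LPA [19] instead reuse an offline priority plan when a new, possibly nested, busy interval begins.

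Our scheduler takes the lowest-priority-first construction and the restarting of plans from this second group, in a form that needs no task structure. The main new result is the converse: under pooled budgets, no scheduler can do better, however it monitors, reorders or drops jobs.

Bounding a sum of uncertain quantities is also the idea behind budgeted uncertainty in robust optimization [20].

## III. Pooled MC Task and Scheduling Model

### A. Task model

There are $K$ levels, and level $K$ is the most critical. A job $J=(r_J,d_J,C_J,L_J)$ has a release time $r_J\ge0$, a deadline $d_J>r_J$, a WCET $C_J>0$ and a level $L_J$. It lies *inside* $[a,t]$ if $a\le r_J$ and $d_J\le t$.

A *job sequence* is a collection of jobs with finitely many releases in every bounded interval. A *system* $\tau$ is a nonempty set of job sequences. A *behavior* is a sequence of $\tau$ together with execution times $e_J\in[0,C_J]$. A job with $e_J=0$ completes on release.

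A *scheduler* is deterministic and learns $e_J$ only when $J$ completes. It may preempt, idle, share the processor and drop jobs. Our impossibility results hold even if it is told the job sequence in advance.

**Definition 1 (Demand).** Let $h_k(a,t)$ be the maximum, over the sequences of $\tau$, of the total WCET of the level-$k$ jobs inside $[a,t]$. We assume these maxima exist. The system is *aligned* if, for all $a,t_1,\dots,t_K$, a single sequence attains every $h_k(a,t_k)$.

A system with one sequence is aligned. This covers finite job sets and periodic tasks with offsets. Sporadic task systems with arbitrary deadlines are also aligned: release every task at $a$ and then as fast as allowed. For them, $h_k(a,t)=\mathrm{dbf}_k(t-a)$, the demand bound function of level $k$ [4].

Fix budgets
$$0<B_1\le B_2\le\dots\le B_K=\infty .$$

**Definition 2 (MC-Schedulable).** A behavior is *$k$-normal* if $\sum_{J:L_J>k}e_J\le B_k$. A scheduler is *correct* if, for every $k$, it meets all level-$k$ deadlines in every $k$-normal behavior. The system is *MC-schedulable* if a correct scheduler exists.

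Every behavior is $K$-normal, and a $k$-normal behavior is $(k+1)$-normal. The definition never refills a budget, which makes the necessity result stronger. Our scheduler will remain correct when the budgets are refilled at every idle instant.

### B. Runtime strategy

The right order for two jobs can depend on when the work ahead of them began.

**Example 1.** Let $K=2$ and $B_1=2$, with jobs $J_1=(0,2,2,2)$, $J_2=(1,3,1,1)$ and $J_3=(1,4,2,2)$.

If $J_1$ has finished by time 1, then running $J_2$ before $J_3$ meets both deadlines. The opposite order fails in the 1-normal behavior $(e_1,e_2,e_3)=(0,1,2)$.

If $J_1$ is still running at time 1, use the order $J_1,J_3,J_2$. Both level-2 jobs are on time, and $J_2$ finishes by $e_1+e_3+e_2\le3$ in every 1-normal behavior. Now running $J_2$ before $J_3$ would make a level-2 job late when all jobs take their WCET.

We therefore keep one priority order for each starting time $a$. The *slot* of a job is $s_J=(L_J,d_J)$. Every job released at or after $a$ has its slot in
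$$S_a=\{(k,t):h_k(a,t)>0\}.$$
Let $\preceq_a$ be a total order on $S_a$, in which earlier means higher priority.

**APL (Anchored Priority List) Runtime Strategy.** Keep the pending jobs in a list and run the first one. Each pending job $J$ has an *anchor* $a_J\le r_J$.

- When a job completes, remove it.
- When a job $N$ is released, scan the list from back to front. Stop at the first job $J$ for which $s_J\preceq_{a_J}s_N$.
  1. If there is one, insert $N$ directly behind $J$ and set $a_N=a_J$.
  2. Otherwise insert $N$ at the front and set $a_N=r_N$.

Simultaneous events are handled one at a time, completions first. Anchors are inherited only from pending jobs, so no anchor predates the last instant at which the list was empty.

**Lemma 1 (Anchor property).** Suppose $J$ is pending at time $t$. Then the processor is busy throughout $[a_J,t)$. Moreover, if $N$ is $J$ itself, is ahead of $J$, or has executed in $[a_J,t)$, then
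$$r_N\ge a_J\quad\text{and}\quad s_N\preceq_{a_J}s_J .$$
This remains true if jobs are removed from the list at arbitrary times.

*Proof.* We use induction over events. Between events the running job is $J$ or is ahead of $J$, so the claim is preserved. A removal also preserves it.

Consider the insertion of $N$. Nothing changes for the jobs ahead of $N$. If $J$ is behind $N$, the scan passed $J$. Hence $s_N\prec_{a_J}s_J$, and also $r_N\ge a_J$.

It remains to prove the claim for $N$ itself. If $N$ goes to the front, its anchor is the current time and the claim is immediate. Otherwise $N$ is directly behind a job $J$ with $a_N=a_J$ and $s_J\preceq_{a_J}s_N$. The claim for $N$ then follows from the claim for $J$ by transitivity. ∎

**Runtime complexity.** A release costs at most one comparison per pending job and causes at most one preemption.

### C. Priority plans

A *profile* for $a$ is a vector $\mathbf t=(t_1,\dots,t_K)$ in which each level $k$ is either *absent*, with $t_k=a$, or *present*, with $(k,t_k)\in S_a$. At least one level must be present. The profile of a finite nonempty set of slots consists of its latest deadline at each level.

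Let $W_k(a,\mathbf t)$ be functions that are nondecreasing in $\mathbf t$. They will bound the work done before a level-$k$ job completes. A present level $k$ *can go last* in $\mathbf t$ if
$$W_k(a,\mathbf t)\le t_k-a. \tag{1}$$

**Definition 3 (Plan).** An order $\preceq_a$ is a *plan* if both of the following hold.

1. It sorts the slots of each level by deadline.
2. In every profile, the present level whose slot $(k,t_k)$ comes last in the order can go last.

**Lemma 2.** A plan for $a$ exists if and only if every profile for $a$ has a level that can go last.

*Proof.* Necessity is part of the definition. For sufficiency, first take a finite set $Y\subseteq S_a$ and *peel* it as follows. Choose a level that can go last in the profile of $Y$. Remove the latest slot of that level, rank it behind all remaining slots, and repeat.

The resulting order sorts each level by deadline. Consider a profile $\mathbf t$ made of slots of $Y$, with last slot $(k,t_k)$. When that slot was removed, the current profile $\mathbf t'$ satisfied $\mathbf t'\ge\mathbf t$ and $t'_k=t_k$. Hence $W_k(a,\mathbf t)\le W_k(a,\mathbf t')\le t_k-a$.

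Now let $S_a$ be infinite. Each order axiom and each requirement of Definition 3 involves only finitely many slots. Peeling satisfies any finite collection of them. By propositional compactness, one order satisfies them all. ∎

For finite job sets, and for the sporadic systems of Corollary 1, we will construct the plans explicitly.

## IV. Schedulability Test

For the pooled model, take
$$W_k(a,\mathbf t)=\sum_{j\le k}h_j(a,t_j)+\min\Big\{B_k,\ \sum_{j>k}h_j(a,t_j)\Big\}. \tag{2}$$
This charges level $k$ with the full WCET of the less critical work, which a mode-switch is meant to shed. Nevertheless, the resulting test is exact.

**Theorem 1.** Let $\tau$ be aligned and let $0<B_1\le\dots\le B_K=\infty$. The following are equivalent.

**(a)** $\tau$ is MC-schedulable.

**(b)** For every $a\ge0$ and every profile $\mathbf t$ for $a$, some present level $k$ satisfies
$$\sum_{j\le k}h_j(a,t_j)+\min\Big\{B_k,\ \sum_{j>k}h_j(a,t_j)\Big\}\le t_k-a. \tag{3}$$

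**(c)** There are orders with which APL has the following property in every behavior. A level-$k$ job $J$ misses its deadline only if jobs above level $k$ execute for more than $B_k$ in $[a_J,d_J)$.

The proof uses the fact that an unfinished job may be about to finish.

**Lemma 3 (Truncation).** Suppose that, in a behavior $E$, a scheduler has given a finite set $G$ of jobs $P$ units of execution by time $t$. For every $\varepsilon>0$ there is a behavior $E'$ such that:

- $E'$ differs from $E$ only in the execution times of $G$;
- these execution times sum to at most $P+\varepsilon$;
- the schedule and the completions up to and including $t$ are the same as in $E$.

*Proof.* Take the jobs of $G$ that have positive remaining execution at $t$, whether released or not. Reduce each remainder to a common $\eta>0$, chosen no larger than any of these remainders or than $\varepsilon/|G|$. None of these jobs completes by $t$, so the scheduler observes the same history. ∎

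*Proof of Theorem 1.*

**(b) ⇒ (c).** Use the plans given by Lemma 2. Suppose a level-$k$ job $J$ with anchor $a$ is pending at $d_J$, and that jobs above level $k$ have executed for at most $B_k$ in $[a,d_J)$.

Let $\mathbf t$ be the profile of the slots of $J$ and of the jobs executed in $[a,d_J)$. By Lemma 1, all these jobs were released at or after $a$, and $s_J$ is the last of their slots. Hence $t_k=d_J$, and Definition 3 gives $W_k(a,\mathbf t)\le d_J-a$.

In $[a,d_J)$, each level $j$ has executed for at most $h_j(a,t_j)$. For level $k$ the inequality is strict, because $J$ is unfinished. The levels above $k$ have together executed for at most $B_k$. The total work is therefore less than $W_k(a,\mathbf t)\le d_J-a$. This contradicts Lemma 1, by which the processor was busy throughout.

**(c) ⇒ (a).** In a $k$-normal behavior, the jobs above level $k$ never execute for more than $B_k$.

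**(a) ⇒ (b).** Suppose a correct scheduler exists, but (3) fails for every present level of some profile $\mathbf t$ for $a$. Write $h_j=h_j(a,t_j)$. Choose $\varepsilon\in(0,B_1)$ such that every present level $k$ satisfies
$$\sum_{j\le k}h_j+\min\Big\{B_k,\sum_{j>k}h_j\Big\}-\varepsilon>t_k-a. \tag{4}$$

By alignment, one sequence attains every $h_j$. Let $G_j$ be its set of level-$j$ jobs inside $[a,t_j]$, and let $G_{>k}=\bigcup_{j>k}G_j$. Let $E$ be the behavior in which the jobs of $G_1,\dots,G_K$ take their WCET and all other jobs take zero time.

Run the scheduler on $E$. Let $P_k(t)$ be the execution given to $G_{>k}$ by time $t$. This function is continuous and $P_k(a)=0$. Let $\theta_k$ be the first time it reaches $B_k-\varepsilon$, with $\theta_k=\infty$ if it never does. Since $P_k\ge P_{k+1}$ and $B_k\le B_{k+1}$,
$$\theta_1\le\theta_2\le\dots\le\theta_K. \tag{5}$$

For any finite $t\le\theta_k$, apply Lemma 3 to $G_{>k}$. This gives a $k$-normal behavior $E_{k,t}$ that agrees with $E$ on levels $1,\dots,k$ and has the same history up to $t$.

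*Case 1: some present level $k$ has $\theta_k<\infty$ and $G_k$ unfinished at $\theta_k$.* Take the smallest such $k$. By minimality and (5), every $G_j$ with $j<k$ is finished by $\theta_k$.

Now consider $E_{k,\theta_k}$. Before $G_k$ finishes, the processor must have executed all of $G_1,\dots,G_k$ and at least $B_k-\varepsilon$ units of $G_{>k}$, all after time $a$. So $G_k$ finishes, if at all, no earlier than
$$a+\sum_{j\le k}h_j+B_k-\varepsilon .$$
By (4), this is later than $t_k$. A level-$k$ deadline is missed in a $k$-normal behavior, a contradiction.

*Case 2: there is no such level.* We claim that in $E$, every present level $k$ has $G_k$ finished by $t_k$. If $\theta_k\le t_k$, this is the assumption of the case. If $\theta_k>t_k$, correctness forces $G_k$ to finish by $t_k$ in $E_{k,t_k}$, and hence in $E$.

Let $k$ be the present level with the largest $t_k$. All the work of $E$ is then done in $[a,t_k]$, so $\sum_j h_j\le t_k-a$. This contradicts (4). ∎

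Case 1 explains why a mode-switch cannot help. In a violating profile, a correct scheduler must finish each level before that level's budget runs out. By the time it may drop the level, nothing is left to drop.

**Corollary 1 (Complexity).**

1. For $n$ given jobs, MC-schedulability can be decided, and the plans constructed, with $O(Kn^2)$ arithmetic operations.
2. For arbitrary-deadline sporadic tasks with integer parameters, the same can be done in pseudo-polynomial time, provided that $K$ is fixed, $B_1,\dots,B_{K-1}$ are finite, and each level's utilization is at most a fixed constant below 1. The total utilization may exceed 1.

The proof is in the Appendix.

## V. Determination of the Budget

Let $K=2$, and write $l=h_1$ for the LC demand and $h=h_2$ for the HC demand. A scheduler is *safe* if it meets all HC deadlines in every behavior. Safety requires $h(a,d)\le d-a$ for all $a<d$, which we assume. The *lateness* of a job is its completion time minus its deadline, and is infinite if the job never completes.

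We now let the budget grow with the window length. A *budget curve* is a nondecreasing function $b\ge0$ on $(0,\infty)$. A behavior *conforms* to $b$ if, for all $a<d$, the execution times of the HC jobs inside $[a,d]$ sum to at most $b(d-a)$. A constant curve gives the model of Definition 2.

**The slack order.** For anchor $a$, give the LC slot with deadline $t$ the key $l(a,t)$. Give the HC slot with deadline $d$ the key
$$\sigma(a,d)=\inf_{d'\ge d}\big(d'-a-h(a,d')\big).$$
Sort by increasing key, breaking ties first in favor of LC slots and then by deadline. Both keys are nondecreasing in the deadline, so each level is sorted by deadline. No budget enters this order.

Call $(a,t,d)$ a *conflict* if $l(a,t)>0$, $h(a,d)>0$ and $l(a,t)+h(a,d)>d-a$. Let $\Lambda(b)$ be the supremum of all the following quantities:
$$l(a,t)-(t-a)\qquad\text{for } l(a,t)>0, \tag{6}$$
$$l(a,t)+\min\{b(d-a),h(a,d)\}-(t-a)\qquad\text{for conflicts }(a,t,d). \tag{7}$$

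Call $\tau$ *demand-specified* if, whenever $h(a,d)>0$ and $t\ge a$, some sequence attains $l(a,t)$ and contains the HC job $(a,d,h(a,d),2)$. This holds when the HC workload is independent of the LC workload and may be any sequence that obeys a given demand bound function.

**Theorem 2.** APL with the slack order is safe. For every budget curve $b$, its LC lateness is at most $\Lambda(b)$ in every behavior that conforms to $b$. No safe scheduler guarantees a smaller bound, even one designed for $b$, in either of these cases:

1. $\tau$ is aligned and $b$ is a positive constant;
2. $\tau$ is demand-specified and $b$ is any positive budget curve.

*Proof.* **Safety.** Suppose an HC job with anchor $a$ is pending at its deadline $d$. By Lemma 1, the HC work in $[a,d)$ is less than $h(a,d)$.

If any LC jobs executed in this interval, let $t$ be their latest deadline. Their work is at most
$$l(a,t)\le\sigma(a,d)\le d-a-h(a,d).$$
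Whether or not any did, the total work is less than $d-a$. This contradicts Lemma 1.

**Upper bound.** Suppose an LC job with release time $r$, anchor $a$ and deadline $t$ is pending at time $u$. By Lemma 1, the LC work in $[a,u)$ is less than $l(a,t)$. If no HC job executed there, (6) gives $u-t<\Lambda(b)$.

Otherwise, let $d$ be the latest deadline of an HC job executed there. Then $\sigma(a,d)<l(a,t)$, so $(a,t,d')$ is a conflict for some $d'\ge d$. All the HC work in $[a,u)$ belongs to jobs inside $[a,d']$. It is therefore at most $\min\{b(d'-a),h(a,d')\}$, and (7) gives $u-t<\Lambda(b)$.

Finally, (6) applied to $[r,t]$ gives $t+\Lambda(b)>r$. So the job has been released, and has completed, by time $t+\Lambda(b)$.

**Lower bound.** Each quantity in (6) is forced by a sequence that attains $l(a,t)$, with LC jobs at their WCET and HC jobs taking zero time.

Now take a conflict $(a,t,d)$ and a sequence that attains both $l(a,t)$ and $h(a,d)$. In case 2, choose one in which a single job attains $h(a,d)$. Let $G_1$ be the LC jobs inside $[a,t]$ and $G_2$ the HC jobs inside $[a,d]$. Give these jobs their WCET and all others zero time, and run any safe scheduler.

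Put $m=\min\{b(d-a),h(a,d)\}>0$ and take $\varepsilon\in(0,m)$. By safety $G_2$ finishes, so there is a first time $\theta$ at which it has received $m-\varepsilon$ units. It is unfinished at $\theta$. If $G_1$ were finished at $\theta$, then $G_2$ would finish no earlier than $a+l(a,t)+h(a,d)>d$. Hence $G_1$ is unfinished at $\theta$.

Apply Lemma 3 to $G_2$ at time $\theta$. In the new behavior, the HC jobs need at most $m$ units in total. This behavior conforms to $b$: in case 1 because $b$ is constant, and in case 2 because any window containing the single HC job has length at least $d-a$. In it, $G_1$ finishes no earlier than $a+l(a,t)+m-\varepsilon$. Letting $\varepsilon\to0$ gives (7). ∎

Suppose also that $l(a,t)\le t-a$ for all $a<t$. Call $(a,t,d)$ an *overload* if $l(a,t)+h(a,d)>\max\{t,d\}-a$. With $\inf\emptyset=\infty$, define
$$b^*(x)=\inf\{\,t-a-l(a,t):(a,t,a+x)\text{ is an overload}\,\},\qquad B^*=\inf_{x>0}b^*(x).$$

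**Corollary 2 (Largest budget).** We have $\Lambda(b)\le0$ if and only if $b\le b^*$ pointwise. In particular, an aligned system is MC-schedulable with budget $B_1>0$ if and only if $B_1\le B^*$.

*Proof.* The quantities in (6) are nonpositive. Every overload is a conflict, because each level alone fits in its window. At a conflict that is not an overload, we have $l(a,t)+h(a,d)\le t-a$, so (7) is nonpositive. At an overload, (7) is nonpositive exactly when $b(d-a)\le t-a-l(a,t)$. The last statement now follows from Theorem 2. ∎

For aligned systems, this answers the question of [2] about the sum of executions. A safe scheduler that meets LC deadlines until this sum exceeds a threshold cannot use a threshold above $B^*$. APL attains $B^*$ without measuring the sum.

## VI. Evaluation

The comparisons in this section are analytical.

### A. Comparison with the dynamic model

In [2], tasks have implicit deadlines, and the LC and HC utilizations are $U_L$ and $U_H$. A fraction $\alpha^*$ of $U_L$ is always guaranteed, and the HC budget is $\beta^*U_H$. Assume $U_L+U_H>1$, since otherwise EDF suffices.

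Treat the guaranteed part of each LC job as a level-2 job and the remainder as a level-1 job. Put
$$U_1=(1-\alpha^*)U_L,\qquad U_2=U_H+\alpha^*U_L,\qquad V=\beta^*U_H+\alpha^*U_L,$$
and assume the necessary conditions $U_1,U_2\le1$. Enlarge the system to all sequences that obey $l(a,t)=U_1(t-a)$ and $h(a,d)=U_2(d-a)$. Then
$$b^*(x)=\frac{(1-U_1)(1-U_2)}{U_1}\,x .$$

Suppose the largest execution times of the HC tasks, each divided by its period, sum to at most $\beta^*U_H$. The behavior then conforms to $b(x)=Vx$. The condition $b\le b^*$ rearranges to
$$(1-\alpha^*)(1-\beta^*)\ge\frac{U_H+U_L-1}{U_LU_H},$$
which is the inequality in Theorem 1 of [2].

Under this inequality, APL always completes the HC jobs and the guaranteed LC parts on time. It completes everything on time when the budget is respected. With $\alpha^*=0$, it follows that every dual-criticality system accepted by the EDF-VD test [7] can be scheduled without a mode-switch.

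The two parts of an LC job run in the right order. Since $U_1>1-U_2$, the guaranteed part precedes the remainder in every slack order. If it is inserted first, the remainder is placed behind it. A remainder that proves unnecessary or late may be removed, as Lemma 1 permits.

Using the actual demand bound functions can give a larger budget.

**Example 2.** Example 3 of [2] has one LC task with WCET 5 and two HC tasks with WCET 4, all with period 10. Its budget allows $2q$ units of HC execution inside a window of length $x$, where $q=\lfloor x/10\rfloor$.

An overload containing $p$ LC jobs needs $5p+8q>10q$, and it has $t-a-l(a,t)\ge5p$. Therefore
$$b^*(x)\ge5\big(\lfloor 2q/5\rfloor+1\big)>2q .$$
The case $p=q=1$ gives $B^*=5$. APL thus tolerates 5 units in a window of length 10 where [2] allows 2, and no safe scheduler tolerates more.

### B. Utilization budgets for more levels

Utilization budgets with $K$ levels admit a simple sufficient test. We do not claim that it is necessary.

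**Corollary 3.** Let $U$ be a nonnegative $K\times K$ matrix with spectral radius $\rho(U)\le1$. There are orders with which APL has the following property for every $k$. It meets all level-$k$ deadlines in every behavior in which, for each $j$, the level-$j$ jobs inside any window of length $x$ need at most $U_{kj}x$.

*Proof.* Put $x_j=t_j-a$ and $W_k(a,\mathbf t)=(U\mathbf x)_k$. If no level of a profile can go last, then $U\mathbf x\ge\lambda\mathbf x$ for some $\lambda>1$. Iterating gives $U^m\mathbf x\ge\lambda^m\mathbf x$ for all $m$, so $\rho(U)>1$. Hence plans exist by Lemma 2.

Suppose a level-$k$ job $J$ with anchor $a$ is pending at $d_J$, and define $\mathbf t$ as in the proof of (b) ⇒ (c). The work in $[a,d_J)$ is less than $W_k(a,\mathbf t)\le d_J-a$, which contradicts Lemma 1. ∎

The trade-off of [2] is the case $U=\begin{pmatrix}U_1&V\\U_1&U_2\end{pmatrix}$.

### C. Limits of exactness

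Theorem 1 needs each budget to count *all* more critical levels.

**Example 3.** Take the jobs $(0,2,1,1)$, $(0,3,1,2)$ and $(0,3,2,3)$. Require the last two always, and the first whenever the third needs at most one unit. No job can go last. Yet a scheduler can run the third job for up to one unit, and then run the first and second jobs if it has finished. If it has not, the scheduler drops the first job and completes the other two by time 3. Here a mode-switch does help.

Corollary 1 also does not extend to arbitrary budget curves unless P = NP.

**Theorem 3.** Given a finite dual-criticality job set and a step function $b$, it is NP-hard to decide whether some safe scheduler meets all LC deadlines in every behavior that conforms to $b$.

The proof is in the Appendix.

## VII. Conclusion

With one positive budget per level, nondecreasing with criticality and counting all more critical execution, uniprocessor MC scheduling of aligned systems has an exact test and an optimal online scheduler. This holds for any number of levels, and the test is polynomial for finite job sets. In this model, mode-switches, job dropping and advance knowledge of releases do not make any additional system schedulable. For two levels, the optimal scheduler does not even need to know the budget.

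We leave open whether pooled budgets remain tractable on multiprocessors, and whether linear budget curves admit an efficient exact test for a given sporadic task set.

## Appendix: Proofs

*Proof of Corollary 1.* **Finite job sets.** Suppose a profile violates Theorem 1(b). Raise $a$ to the earliest release of a counted job, and lower each present $t_k$ to the latest deadline of a counted level-$k$ job. The demands are unchanged, so the violation persists.

It therefore suffices, for each release time $a$, to peel the slots of the jobs released at or after $a$. If peeling gets stuck, it has found a violating profile. Otherwise it certifies every profile made of these slots, as in Lemma 2. It also orders every pair of slots that APL can compare under anchor $a$.

Sort the jobs once and maintain the remaining demand of each level. Each peeling step then takes $O(K)$ operations using prefix sums. There are at most $n$ steps for each of at most $n$ anchors.

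**Sporadic tasks.** Demands depend only on $x=t-a$, so one plan, shifted in time, serves all anchors. Let $U_k$ be the utilization of level $k$ and $c_k$ the sum of its task WCETs. Then $\mathrm{dbf}_k(x)\le U_kx+c_k$.

Put $B'_k=B_k$ for $k<K$ and $B'_K=0$. Define successively
$$H_k=\frac{c_k+B'_k+\sum_{j<k}\mathrm{dbf}_j(H_j)}{1-U_k}.$$
Call a slot $(k,x)$ *near* if $x\le H_k$, and *far* otherwise. If $k$ is the lowest level with a far slot in a profile, then
$$W_k\le\sum_{j<k}\mathrm{dbf}_j(H_j)+U_kx_k+c_k+B'_k=(1-U_k)H_k+U_kx_k\le x_k. \tag{8}$$

So only profiles of near slots can violate the test. Rounding each deadline down to a step of its demand bound function preserves a violation. It therefore suffices to peel the near slots at these steps. There are at most $\sum_kH_k$ of them, which is pseudo-polynomial under the stated assumptions.

If peeling succeeds, rank each near slot with the step to which it rounds, breaking ties by deadline. Place the far slots after all near ones, by decreasing level and then by increasing deadline. Peeling verifies Definition 3 for profiles of near slots, and (8) verifies it for all others. ∎

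*Proof of Theorem 3.* We make the curve encode a separate budget for each job, and then use a packing argument in the manner of [5]. The reduction is from PARTITION. We are given positive integers $p_1\le\dots\le p_n$ with even sum $2S$, and ask whether some subset sums to $S$.

Put $\delta=1/(4n)$ and
$$D_j=4S+\tfrac14+\frac{j\delta}{n+1}\qquad(1\le j\le n+1).$$
For $j\le n$, HC job $j$ has release time $j\delta$, deadline $j\delta+D_j$ and WCET $2p_j$. All these deadlines lie strictly between $4S+\frac14$ and $4S+1$. There is one LC job, with release time $0$, deadline $2S+\frac14$ and WCET $S$.

Let $b(x)=p_1$ for $x<D_1$, let $b(x)=p_j$ on $[D_j,D_{j+1})$, and let $b(x)=4S$ for $x\ge D_{n+1}$. A window containing two HC jobs is longer than $D_{n+1}$. Hence a behavior conforms to $b$ exactly when $e_j\le p_j$ for all $j$.

Suppose a subset $A$ sums to $S$. Starting at time $\frac14$, run the jobs of $A$ one after another. If one of them is unfinished after $p_j$ units, drop the LC job, so that all HC jobs finish by $4S+\frac14$. Otherwise run the LC job next, and it finishes by $2S+\frac14$. The remaining HC jobs need at most $2S$ and finish by $4S+\frac14$. This scheduler meets the requirements.

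Suppose no subset sums to $S$, and take a scheduler that meets the LC deadline in all conforming behaviors. Run it with $e_j=p_j$ and with the LC job at its WCET. Let $A$ be the set of HC jobs finished when the LC job completes, and let $p(A)=\sum_{j\in A}p_j$. Then $p(A)\le S+\frac14$. Since $p(A)$ is an integer other than $S$, we get $p(A)\le S-1$.

Raise the execution time of every HC job outside $A$ to its WCET. The history up to the LC completion is unchanged. The last HC job now finishes no earlier than
$$S+p(A)+2\big(2S-p(A)\big)\ge4S+1,$$
so the scheduler is not safe. ∎
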